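# LEARNING WITHOUT STEADY STATES: CORRELATED EQUILIBRIUM AND BACKWARD INDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study all trajectories of the Fudenberg–Levine learning model, in which overlapping generations of Bayesian agents are matched to play an extensive-form game and experiment optimally. We let agents differ in how often they play, which leaves the steady states unchanged. If agents are patient and long-lived and their rates of play are widely spread, as under Zipf's law, then in every game and from every initial state, average play approximates a correlated equilibrium. A wide spread is necessary for this conclusion. At most dates, play approximates a Nash equilibrium in two-player zero-sum games. If discounting over a lifetime is bounded, it approximates the backward induction outcome in generic perfect-information games where no one moves twice.

Keywords: Learning, global stability, correlated equilibrium, backward induction, multi-armed bandits

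JEL Classification: C72, C73, D83

## 1. Introduction

We study large populations of agents who are matched at random to play an extensive-form game. Each agent sees only the outcomes of his own matches, believes that he faces a fixed distribution of play, and experiments optimally given that belief. Fudenberg and Levine [1993] showed that the steady states of this system approximate Nash equilibria when agents are long-lived and patient. Later work has said much about which equilibria arise (Fudenberg and Levine [2006], Fudenberg and He [2018], [2026b], Clark, Fudenberg and He [2022]).

All of these results assume that the population is already in a steady state. Fudenberg and Levine set global stability aside, and doubted that it admitted general results. The difficulty is that out of a steady state the agents' model is wrong. An agent who tries an action at a bad moment may drop it for life, however patient he is.

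We obtain general results by adding one feature: some agents play more often than others. This changes neither an agent's decision problem nor the steady states. The leading example is Zipf's law, under which there are many classes of equal size and the $k$th class plays once every $k$ periods on average. When rates of play are spread widely enough, the following statements hold from every initial state.

1. In every game, the time average of play is close to a correlated equilibrium (Theorem 5.1).
2. In two-player zero-sum games, and in games with a unique correlated equilibrium, play is close to a Nash equilibrium at most dates (Theorem 5.2).
3. In generic perfect-information games where no one moves twice on a path, play is close to the backward induction outcome at most dates, provided priors are independent and discounting over a lifetime is bounded (Theorem 6.1).

The first statement is false whenever a fixed share of matches is played by agents whose rates lie within a factor of two. In particular it is false when all rates are equal. Moreover, no distribution of rates yields Nash equilibrium in all games (Theorem 7.1).

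The intuition is that an agent is misled only by fluctuations that occur at roughly his own pace. Much slower ones look constant to him, and much faster ones look like independent noise. Aggregate play is bounded, so it has a bounded amount of variance to divide among time scales. If the agents are spread over many scales, most of them therefore receive data that are nearly indistinguishable from an i.i.d. sample, even when the population cycles forever. We prove this in total variation and for arbitrary learning rules. That lets us follow the rare experiments that determine play off the equilibrium path, which bounds on regret do not detect.

The closest work is that of Fudenberg and He. In [2026a] they show that the regret of a patient Bayesian vanishes uniformly over i.i.d. environments, and deduce that steady states approach Nash equilibria in any order of limits. In [2026b] they obtain the backward induction outcome in steady states when the planning horizon is proportional to the lifetime. Our Lemmas 4.1 and 6.2 are versions of their single-agent results, which we prove in the form we need. Our contribution is the passage from steady states to all trajectories.

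Correlated equilibrium is known to result from rules designed to be calibrated or to control regret (Foster and Vohra [1997], Fudenberg and Levine [1999], Hart and Mas-Colell [2000]). The Bayesian results of Kalai and Lehrer [1993] and Nyarko [1994] need absolute continuity conditions on beliefs about the path of play. Our agents use no such rule and satisfy no such condition. Hart [2002] and Jehiel and Samet [2005] obtain backward induction from dynamics with exogenous mutation or exploration.

The idea that a bounded sequence is predictable at most time scales appears in Drucker [2013] and Qiao and Valiant [2019]. Dagan, Daskalakis, Fishelson and Golowich [2024], Peng and Rubinstein [2024] and Peng [2025] obtain low swap regret or calibration by mixing learners that run at different scales, and our argument owes much to that idea. Their component learners have guarantees against arbitrary sequences, while ours need to perform well only against i.i.d. data. Other effects of unequal learning rates are studied by Leslie and Collins [2003] and Wolfe and Plotkin [2026].

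## 2. The Stage Game

The stage game is a finite extensive form with perfect recall and players $i=1,\dots,I$. Nature moves with known positive probabilities, and payoffs lie in $[0,1]$. Player $i$'s pure strategies are $S_i$, with $S=\times_i S_i$ and $S_{-i}=\times_{j\ne i}S_j$. For $q\in\Delta(S)$, we write $q_{-i}$ for the marginal on $S_{-i}$, $u_i(q)$ for the expected payoff, and $P(x|q)$ for the probability of reaching node $x$. The $\ell_1$ norm is $|\cdot|$.

Player $i$'s gain from deviating is
$$G_i(q)=\max_{\phi:S_i\to S_i}\sum_{s}q(s)\,[u_i(\phi(s_i),s_{-i})-u_i(s)].$$
This function is convex and has Lipschitz constant 1. The distribution $q$ is an $\epsilon$-correlated equilibrium if $G_i(q)\le\epsilon$ for all $i$. When $q$ is a product, this says that $q$ is an $\epsilon$-Nash equilibrium.

## 3. Trajectories

Each player is represented by a continuum of agents, divided into classes $k=1,\dots,K$. An *activity distribution* consists of rates $1\ge\lambda_1>\dots>\lambda_K>0$ and positive shares $\mu_k$ that sum to one. Class $k$ has mass $\mu_k/\lambda_k$ in each population. At each date $t=0,1,\dots$ each of its members is active with probability $\lambda_k$, independently of the past. Active agents are matched at random, so class $k$ supplies a share $\mu_k$ of the participants. After $T$ matches an agent is replaced by a newcomer of the same class.

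A history records the agent's own strategy and the terminal node in each of his past matches. Let $Y_i$ be the histories of length $0,\dots,T-1$. A rule is a map $r_i:Y_i\to\Delta(S_i)$. The state at date $t$ gives a distribution $\theta_{ik}(t)\in\Delta(Y_i)$ for each population and class, in which each length has probability $1/T$. Play is
$$b_{ik}(t)=\sum_y\theta_{ik}(t)(y)\,r_i(y),\qquad \sigma_i(t)=\sum_k\mu_kb_{ik}(t),\qquad \sigma(t)=\otimes_i\sigma_i(t).$$
Let $f_i[\theta,q]$ be the distribution that results when agents with histories distributed as $\theta$ each play one match against $q_{-i}$, and those who have finished are replaced. A *trajectory* is a solution of
$$\theta_{ik}(t+1)=(1-\lambda_k)\theta_{ik}(t)+\lambda_kf_i[\theta_{ik}(t),\sigma(t)].\tag{3.1}$$
The system of Fudenberg and Levine is the case $K=1$, $\lambda_1=1$.

Let $\Theta_i(q)$ be the distribution of the history of an agent whose number of matches is uniform on $\{0,\dots,T-1\}$ and whose opponents' profiles are i.i.d. draws from $q_{-i}$. Let $R_i(q)$ be the distribution of his next strategy, and put
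$$J_i(q)=R_i(q)\otimes q_{-i}.$$
A state is steady if and only if $\theta_{ik}=\Theta_i(\sigma)$ for all $i$ and $k$. So steady-state play solves $\sigma_i=R_i(\sigma)$, whatever the activity distribution.

We measure the concentration of activity by
$$\kappa=\max_{\ell>0}\sum_{k:\ \ell\le\lambda_k\le2\ell}\mu_k .$$
Under Zipf's law, $\lambda_k=1/k$ and $\mu_k$ is proportional to $1/k$, so $\kappa\le2/\log K$.

We follow the system for $N$ dates, write $\mathbf E$ for the average over $t=0,\dots,N-1$, and set
$$\alpha=\kappa+\frac1{N\lambda_K}.$$
Thus $\alpha$ is small when activity is widely spread and the slowest class has had time to play. Since the initial state is arbitrary, our results apply to any $N$ consecutive dates.

## 4. Optimal Rules and Stationary Beliefs

Agents of population $i$ believe that their opponents' moves are drawn independently from fixed, unknown distributions $\pi=(\pi_h)$, one for each *source* $h$. With two players, the sources are the opponent's information sets. With more players, we take the sources to be the opponents' decision nodes.¹ In two-player games and in games of perfect information, these are the beliefs of Fudenberg and Levine.

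Every $q_{-i}$ is *represented* by some $\pi$, in the sense that the two give the same distribution of terminal nodes against each $s_i$. With two players this is Kuhn's theorem. Otherwise, let $\pi_x(a)$ be the $q_{-i}$-probability that $a$ is chosen at $x$, conditional on the opponents' profile being consistent with $x$, and arbitrary if that event is null. These conditional probabilities telescope along each path.

The prior over $\pi$ has a density that is bounded above and away from zero. Agents discount by $\delta\in[0,1]$ per match.² A rule is *optimal* if it maximizes expected discounted payoff after every history. Ties may be broken in any way. The agent's horizon is
$$H=\min\{T,\ 1/(1-\delta)\}.$$

**Lemma 4.1:** There is a function $\epsilon(H)$, depending only on the game and the priors and tending to 0 as $H\to\infty$, such that $G_i(J_i(q))\le\epsilon(H)$ for every optimal rule and every $q\in\Delta(S)$.

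The proof is in Appendix B. In a *sequence of models*, the game and the priors are fixed, while $T$, $\delta$, the optimal rules, the activity distribution, the initial state and $N$ may all vary. We suppress the index of the sequence.

## 5. Active Learning and Correlated Equilibrium

**Theorem 5.1:** Under optimal rules, on every trajectory, average play $\rho=\mathbf E\,\sigma(t)$ satisfies
$$G_i(\rho)\le\epsilon(H)+30\,T^2\sqrt{\alpha\,\#S}\qquad\text{for all }i.$$
Hence along any sequence of models with $H\to\infty$ and $\alpha T^4\to0$, every accumulation point of $\rho$ is a correlated equilibrium.

Average play can be in equilibrium while play at each date is far from it. The next result shows that this requires some player to profit from the correlation.

**Theorem 5.2:** Suppose that every correlated equilibrium $q$ satisfies $u_i(q)=\max_{s_i}u_i(s_i,q_{-i})$ for all $i$. Then along any sequence of models with $H\to\infty$ and $\alpha T^4\to0$, we have $\mathbf E\,G_i(\sigma(t))\to0$ for all $i$. So for each $\epsilon>0$, the fraction of dates at which play is an $\epsilon$-Nash equilibrium tends to one.

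The hypothesis holds when the correlated equilibrium is unique, since it is then a Nash equilibrium. It also holds in two-player constant-sum games. There the two numbers $u_i(q)-\max_{s_i}u_i(s_i,q_{-i})$ are nonnegative, and their sum is at most $\sum_i[u_i(q)-u_i(q_1\otimes q_2)]=0$.

The proofs rest on two lemmas, which are proved in Appendix A and hold for arbitrary rules. Put $\sigma(t)=\sigma(0)$ for $t<0$. Let $w_k(j)=\lambda_k(1-\lambda_k)^{j-1}$, $j\ge1$, be the distribution of the time between matches in class $k$, and write $(w_k*v)(t)=\sum_jw_k(j)v(t-j)$. The environment that class $k$ has recently faced is
$$q_k(t)=(w_k*\sigma)(t)\in\Delta(S).$$
The first lemma says that for most classes this environment changes little between one match and the next.

**Lemma 5.3:** Let $D_k=\mathbf E\sum_jw_k(j)\,|q_k(t)-q_k(t-j)|$. Then $\sum_k\mu_kD_k\le10\sqrt{\kappa\,\#S}$.

The second compares class $k$ with a population that has always faced $q_k(t)$. Define
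$$d_{ik}(t)=b_{ik}(t)\otimes\sigma_{-i}(t)-J_i(q_k(t))\quad\text{for }t\ge0,\qquad d_{ik}(t)=0\quad\text{for }t<0.$$

**Lemma 5.4:** For every $i$, each of the following is at most $30T^2\sqrt{\alpha\,\#S}$:

(a) $\sum_k\mu_k\,\mathbf E\,|\theta_{ik}(t)-\Theta_i(q_k(t))|$;

(b) $\big|\mathbf E\sum_k\mu_kd_{ik}(t)\big|$;

(c) $\mathbf E\,\big|\sum_{l\le k}\mu_l\,(w_k*d_{il})(t)\big|$, for each class $k$.

Part (a) says that histories look like i.i.d. samples. Part (b) says that on average the next match looks like one more draw from the same distribution. Part (c) says that the matches of faster classes already average out in this way over the window of a slower class. It will be used in Section 6.

**Proof of Theorem 5.1:** We have $\rho=\sum_k\mu_k\mathbf E\,[b_{ik}(t)\otimes\sigma_{-i}(t)]$. By Lemma 5.4(b), $\rho$ is within $30T^2\sqrt{\alpha\,\#S}$ of $\sum_k\mu_k\mathbf E\,J_i(q_k(t))$. By Lemma 4.1 and convexity, $G_i$ is at most $\epsilon(H)$ at the latter distribution. The Lipschitz property of $G_i$ completes the proof. ∎

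**Proof of Theorem 5.2:** Fix $i$, and let $\beta(q)=\max_{s_i}u_i(s_i,q_{-i})$. This function is convex and has Lipschitz constant 1. By Theorem 5.1 and the hypothesis, $u_i(\rho)-\beta(\rho)\to0$. By Lemmas 5.4(b) and 4.1,
$$\sum_k\mu_k\mathbf E\,\beta(q_k(t))\le u_i(\rho)+o(1).$$
Since $|\mathbf E\,q_k(t)-\rho|\le2\alpha$, Jensen's inequality shows that $\varphi_k=\mathbf E\,\beta(q_k(t))-\beta(\rho)+2\alpha$ is nonnegative. The display then gives $\sum_k\mu_k\varphi_k\to0$.

Fix $\tau\in(0,1)$. The classes $k$ with $\sum_{l<k}\mu_l<\tau$ have total share at least $\tau$. So we can choose one of them in each model so that $\varphi_k\to0$.

By (3.1), $|\sigma(t)-\sigma(t-j)|\le2I\sum_l\mu_l\min\{1,j\lambda_l\}$. Average over $j$ with weights $w_k(j)$, and group the classes $l\ge k$ by powers of two of $\lambda_l/\lambda_k$. This gives
$$|\sigma(t)-q_k(t)|\le2I\sum_l\mu_l\min\{1,\lambda_l/\lambda_k\}\le2I(\tau+2\kappa).$$
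Since $\sigma(t)$ is a product,
$$\mathbf E\,G_i(\sigma(t))=\mathbf E\,\beta(\sigma(t))-u_i(\rho)\le2I\tau+o(1).$$
As $\tau$ was arbitrary, the result follows. ∎

## 6. Off-Path Learning and Backward Induction

Following Fudenberg and Levine [2006], call a game *simple* if it has perfect information and no player moves twice on any path. It has *no ties* if, at each player's node, no pure continuation after one action gives him the same expected payoff as a pure continuation after another. Backward induction then gives a unique profile. Priors are *independent* if they are products over the opponents' nodes.

**Theorem 6.1:** Fix a simple game with no ties, independent priors, and $B<\infty$. Take any sequence of models with $T\to\infty$, $T(1-\delta)\le B$, and $\alpha T^c\to0$ for every $c$. For each $\epsilon>0$, the fraction of dates at which the distribution of terminal nodes is within $\epsilon$ of the backward induction outcome tends to one.

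Restrictions on repeated moves and on discounting are needed even in steady states; see Fudenberg and He [2026b].

Theorem 5.1 is of no help here. The outcome depends on play at nodes whose probability tends to zero, and mistakes there cost nothing in the limit. Traffic at these nodes may also come in bursts, so that some classes regard a node as important while others have never seen it. We will show that experimentation by faster classes keeps the relevant nodes in view of the slower ones.

Fix a node $x$ of player $i$. When $P(x|q)>0$, let $v_a(q)$ be his expected payoff from action $a$ against $q_{-i}$, conditional on reaching $x$. Let $V_a$ be the largest expected payoff that $a$ gives him under any pure continuation. Let $R_i(q)(a)$ be the probability that a strategy drawn from $R_i(q)$ chooses $a$ at $x$. The next lemma is proved in Appendix B.

**Lemma 6.2:** Fix a simple game, independent priors, and positive numbers $B,\epsilon,\Delta,L$. There is an $\underline M$ such that the following hold for every optimal rule whenever $T(1-\delta)\le B$ and $TP(x|q)\ge\underline M$.

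(a) $\sum_aR_i(q)(a)\,[\max_{a'}v_{a'}(q)-v_a(q)]\le\epsilon$.

(b) If $V_a\ge v_{a'}(q)+\Delta$ for all $a'\ne a$, then $TP(x|q)R_i(q)(a)\ge L$.

Thus an agent who visits $x$ many times mostly acts well there. He also makes many trials of any action that could beat all the others.

**Proof of Theorem 6.1:** Give each date $t<N$ weight $1/N$, and each pair $(k,t)$ weight $\mu_k/N$. A property holds for *almost all* dates, or pairs, if the weight of the exceptions is $O(T^{-c})$ for every $c$. Markov's inequality gives three facts.

(i) If a property holds for almost all pairs with $k$ in a set $\mathcal K$, then at almost all dates it holds for all $k\in\mathcal K$ outside a set of share at most $T^{-2}$.

(ii) If a property holds for almost all dates, then for almost all pairs $(k,t)$, the lags $j$ for which $t-j$ is negative or exceptional have $w_k$-probability at most $T^{-2}$. Indeed, the average of this probability over $t$ is at most $\alpha$ plus the weight of the exceptional dates.

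(iii) By Lemma 5.4, $\sum_k\mu_k|b_{ik}(t)-R_i(q_k(t))|\le T^{-2}$ for almost all dates, and $|\sum_{l\le k}\mu_l(w_k*d_{il})(t)|\le T^{-2}$ for almost all pairs.

Let $\zeta_x(t)$ be the distribution of terminal nodes when play starts at $x$ and follows $\sigma(t)$. Let $\zeta_x^*$ be its backward induction counterpart.

- Call $x$ *busy* if there are numbers $M\to\infty$ and sets of classes $\mathcal K$, with share tending to one, such that $TP(x|q_k(t))\ge M$ for almost all pairs with $k\in\mathcal K$.
- Call $x$ *correct* if there are numbers $\eta\to0$ such that $|\zeta_x(t)-\zeta_x^*|\le\eta$ for almost all dates.

The root is busy, so it suffices to prove that every busy node is correct. We use induction on the height of the node. Terminal nodes are correct. The successors of a busy node of nature are busy, hence correct, so the node itself is correct.

Now let $x$ be a busy node of player $i$, with associated $M$ and $\mathcal K$, and write $xa$ for its successor after action $a$. Number the actions so that $V_1>V_2>\cdots$. Let $v_a^*$ be the backward induction payoff of $a$, and let $a^*$ be the backward induction action. The set $A'=\{a:V_a\ge v^*_{a^*}\}$ is an initial segment that contains $a^*$. Since there are no ties,
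$$V_a>v^*_{a'}\qquad\text{for all }a\in A'\text{ and }a'\ne a.\tag{6.1}$$

*Step 1: Correct successors are valued correctly.* No player moves twice on a path, so
$$v_a(q_k(t))=\frac{\sum_jw_k(j)\,P(x|\sigma(t-j))\,u_i(\zeta_{xa}(t-j))}{\sum_jw_k(j)\,P(x|\sigma(t-j))}.$$
Suppose $xa$ is correct. For almost all pairs with $k\in\mathcal K$, the denominator is at least $M/T$, and by (ii) the negative and exceptional dates contribute at most $T^{-2}$ to it. Uniformly over these pairs, therefore,
$$v_a(q_k(t))=v_a^*+o(1).\tag{6.2}$$

*Step 2: The node $xa$ is correct for every $a\in A'$.* We use a second induction, on $a$. Suppose that $xa'$ is correct for all $a'<a$. For those actions, (6.1) and (6.2) apply. For $a'>a$ we have $v_{a'}(q)\le V_{a'}<V_a$, whatever $q$ is. So there is a fixed $\Delta>0$ for which the hypothesis of Lemma 6.2(b) holds at $q_l(t)$, for almost all pairs $(l,t)$ with $l\in\mathcal K$. Hence there are numbers $L\to\infty$ such that, for these pairs,
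$$P(xa\,|\,J_i(q_l(t)))=P(x|q_l(t))\,R_i(q_l(t))(a)\ge L/T.$$

Let $\mathcal K'$ consist of the classes $k$ with
$$\sum_{l\le k}\mu_l\ \ge\ \sum_{l\notin\mathcal K}\mu_l+T^{-2}+L^{-1/2}.$$
The share of $\mathcal K'$ tends to one. By (i), at almost all dates and for every $k\in\mathcal K'$,
$$\sum_{l\le k}\mu_lP(xa\,|\,J_i(q_l(t)))\ge\sqrt L/T.\tag{6.3}$$

Extend $P(xa|\cdot)$ linearly to signed measures. Discarding the visits to $xa$ made by agents of population $i$ in classes slower than $k$ gives, for $t\ge0$,
$$P(xa|\sigma(t))\ge\sum_{l\le k}\mu_l\big[P(xa\,|\,J_i(q_l(t)))+P(xa\,|\,d_{il}(t))\big].$$
Average this over past dates with weights $w_k$. Apply (ii) and (6.3) to the first term and (iii) to the second. For almost all pairs with $k\in\mathcal K'$ we get
$$TP(xa|q_k(t))\ge(1-T^{-2})\sqrt L-1/T.$$
So $xa$ is busy. By the induction on height, it is correct.

*Step 3: The node $x$ is correct.* Now (6.2) holds for all $a\in A'$, while $v_a(q)\le V_a<v^*_{a^*}$ for $a\notin A'$. So for almost all pairs with $k\in\mathcal K$, the action $a^*$ is best against $q_k(t)$ by a fixed margin. Lemma 6.2(a) gives $R_i(q_k(t))(a^*)=1-o(1)$, uniformly over these pairs. By (i) and (iii), $\sigma_i(t)$ chooses $a^*$ with probability $1-o(1)$ at almost all dates. Since $xa^*$ is correct, so is $x$. ∎

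## 7. Conclusion

Two questions about the scope of Theorem 5.1 remain. Is a wide spread of activity needed? And could some activity distribution deliver Nash equilibrium in every game? One example, constructed in Appendix C, answers both.

**Theorem 7.1:** There is a two-player game with uniform priors that has the following properties.

(a) For each $\kappa_0\in(0,1]$ there are $\epsilon>0$ and $T_0$ such that, for all $T\ge T_0$, all $\delta$, and every activity distribution with $\kappa\ge\kappa_0$, some optimal rules have a periodic trajectory whose average is not an $\epsilon$-correlated equilibrium.

(b) There are $\epsilon>0$ and $T_0$ such that, for all $T\ge T_0$, all $\delta$, and every activity distribution, some optimal rules have a periodic trajectory on which the average of $G_1(\sigma(t))$ is at least $\epsilon$.

Theorems 5.1 and 7.1(a) together give a characterization. Take a sequence of activity distributions. Let $N\to\infty$ first, then move along the sequence, and finally let $H\to\infty$. Average play approaches the correlated equilibria in every game, uniformly over optimal rules and initial states, if and only if $\kappa\to0$.

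These results have limits. The spread we require is very large: under Zipf's law, Theorem 5.1 needs $\log K$ to be large relative to $T^4$, and we do not claim that this rate is best. Our conclusions concern most dates, and do not exclude rare departures from equilibrium. Finally, the example in Theorem 7.1 uses payoff ties. It leaves open whether Theorem 6.1 holds when all agents play equally often.

## ENDNOTES

¹ With three or more players, common fluctuations correlate the opponents' strategies. An opponent may then appear to act differently at different nodes of one information set, and these beliefs allow for that. Lemmas 5.3 and 5.4 do not depend on the beliefs.

² Discounting per match gives every class the same decision problem. When $\delta=1$ there is no difference between discounting matches and discounting dates.

## APPENDIX A

**Proof of Lemma 5.3:** Let $v(t)=\sigma(t)-\sigma(0)$ for $0\le t<N$, and $v(t)=0$ otherwise. Then $\sum_t\|v(t)\|_2^2\le2N$, and $q_k(t)=\sigma(0)+(w_k*v)(t)$ for all $t<N$. The transform of $w_k$ is
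$$\hat w_k(\omega)=\sum_jw_k(j)e^{-\mathrm ij\omega}=\frac{\lambda_k}{e^{\mathrm i\omega}-1+\lambda_k}.$$
By Parseval's identity,
$$\sum_{t=0}^{N-1}\sum_jw_k(j)\|q_k(t)-q_k(t-j)\|_2^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat v(\omega)\|_2^2\,\Psi_k(\omega)\,d\omega,\tag{A.1}$$
where $\Psi_k(\omega)=|\hat w_k(\omega)|^2\sum_jw_k(j)|1-e^{-\mathrm ij\omega}|^2$.

Put $u=|e^{\mathrm i\omega}-1|$. The denominator of $\hat w_k$ has modulus at least $\max\{\lambda_k,u-\lambda_k\}$, so $|\hat w_k|\le\min\{1,2\lambda_k/u\}$. Since $\sum_jw_k(j)j^2\le2/\lambda_k^2$, the sum in $\Psi_k$ is at most $\min\{4,2u^2/\lambda_k^2\}$. Hence
$$\Psi_k(\omega)\le16\min\{u/\lambda_k,\ \lambda_k/u\}^2.$$
Grouping the classes by powers of two of $\lambda_k/u$ gives, at every frequency,
$$\sum_k\mu_k\Psi_k(\omega)\le32\kappa\sum_{n\ge0}4^{-n}\le43\kappa.$$
So the $\mu$-average of the left side of (A.1) is at most $86\kappa N$. The lemma follows from the Cauchy–Schwarz inequality and $|\cdot|\le\sqrt{\#S}\,\|\cdot\|_2$. ∎

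**Proof of Lemma 5.4:** Each of the three quantities is at most 2, so we may assume $\alpha\le1$. Fix $i$ and a class, and drop their indices.

(a) Let $\theta^n(t)$ and $\Theta^n(q)$ be the distributions conditional on length $n$. Adding one match to a history defines a bilinear map $\mathcal A$, with $|\mathcal A(\nu,q)|\le|\nu||q|$, such that $\Theta^n(q)=\mathcal A(\Theta^{n-1}(q),q)$. By induction, $\Theta^n$ has Lipschitz constant $n$, so $R$ has Lipschitz constant $T$. For $n\ge1$, (3.1) and bilinearity give
$$\theta^n(t)=(1-\lambda)^t\theta^n(0)+\sum_{j=1}^tw(j)\,\mathcal A(\theta^{n-1}(t-j),\sigma(t-j)),$$
$$\Theta^n(q(t))=\sum_{j\ge1}w(j)\,\mathcal A(\Theta^{n-1}(q(t)),\sigma(t-j)).$$
Let $e_n(t)=|\theta^n(t)-\Theta^n(q(t))|$. Then $e_0=0$, and
$$e_n(t)\le2(1-\lambda)^t+\sum_{j=1}^tw(j)\big[e_{n-1}(t-j)+T|q(t)-q(t-j)|\big].$$
So $\mathbf Ee_n\le\mathbf Ee_{n-1}+2\alpha+TD$, and therefore
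$$\mathbf E|\theta(t)-\Theta(q(t))|\le2T\alpha+T^2D.\tag{A.2}$$
Lemma 5.3 now gives (a).

(b) Let $X(t)=R(q(t))\otimes\sigma_{-i}(t)$, which is constant for $t\le0$. Write
$$d=(X-w*X)+g.$$
Then $g(t)=0$ for $t<0$, while for $t\ge0$
$$g(t)=[b(t)-R(q(t))]\otimes\sigma_{-i}(t)+\sum_jw(j)\,[R(q(t-j))-R(q(t))]\otimes\sigma_{-i}(t-j).$$
By (A.2), $\mathbf E|g|\le2T\alpha+2T^2D$. Restoring the class index and using Lemma 5.3,
$$\sum_l\mu_l\mathbf E|g_l|\le22T^2\sqrt{\alpha\,\#S}.\tag{A.3}$$
A shift by $j$ dates changes the average of $X_l$ by at most $2j/N$. So $|\mathbf E(X_l-w_l*X_l)|\le2\alpha$, and (b) follows.

(c) Since $g_l$ vanishes at negative dates, $\mathbf E|w_k*g_l|\le\mathbf E|g_l|$. A shift by $j$ dates changes the sequence $w_k$ by at most $2j\lambda_k$ in $\ell_1$. So at every date
$$|w_k*(X_l-w_l*X_l)|\le|w_k-w_k*w_l|\le2\lambda_k/\lambda_l.$$
Grouping by powers of two gives $\sum_{l\le k}\mu_l\lambda_k/\lambda_l\le2\kappa$. With (A.3), this proves (c). ∎

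## APPENDIX B

Here we consider one agent whose matches are governed by a fixed $\pi$. Let $y_n$ be his record after $n$ matches, and let $P_\pi$ be the law of these records. The letters $c$ and $C$ denote positive constants that depend only on the game, the priors and $B$. The first lemma combines the moment argument of Khas'minskii [1959] with the entropy inequality.

**Lemma B.1:** Let $\xi\ge0$ be a function of histories. Suppose the law $Q$ satisfies $E_Q[\sum_{n'=n}^{n_1-1}\xi(y_{n'})\,|\,y_n]\le b$ whenever $n_0\le n<n_1$. Then
$$E_\pi\sum_{n=n_0}^{n_1-1}\xi(y_n)\le2b\,(1+\mathcal D),\qquad\text{where }\mathcal D=E_\pi\log\frac{P_\pi(y_{n_1}|y_{n_0})}{Q(y_{n_1}|y_{n_0})}.$$

**Proof:** Call the sum $X$. Its $m$th power is at most $m!$ times the sum of the products over weakly increasing $m$-tuples of indices. Conditioning successively from the last index gives $E_Q[X^m|y_{n_0}]\le m!\,b^m$. Hence $E_Q[e^{X/2b}|y_{n_0}]\le2$. Now apply $E_PZ\le\mathrm{KL}(P\|Q)+\log E_Qe^Z$ to $Z=X/2b$, conditionally on $y_{n_0}$. ∎

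The second lemma is the pathwise form of Lemma 5.6 of Fudenberg and Levine [1993]; see also Fudenberg and He [2026a].

**Lemma B.2:** For each $\eta>0$ there is a $\gamma>0$ with the following property. For every $\pi$ and every rule, with $P_\pi$-probability at least $1-\eta$, all of the agent's posteriors give mass at least $\gamma$ to the parameters within $\eta$ of $\pi$ in each coordinate.

**Proof:** The posterior is within a constant factor of the one obtained from the uniform prior, which is a product of Dirichlet distributions. So it suffices to treat one source with a uniform prior. Draw its sequence of outcomes in advance.

By Hoeffding's inequality there is an $n^*$, independent of $\pi$, such that with probability as close to one as we wish, the empirical frequencies are within $\eta/2$ of $\pi_h$ at all sample sizes above $n^*$. If $n^*$ is large, the corresponding posteriors give mass at least $1/2$ to points within $\eta/2$ of those frequencies. Smaller samples produce only finitely many posteriors, and each gives mass bounded away from zero to all balls of radius $\eta$. ∎

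Let $\Lambda_h(y)$ be the logarithm of the ratio between the likelihood at $\pi_h$ of the observations at source $h$ and its average under the uniform distribution. If there are $n$ such observations, then
$$\Lambda_h(y)\le C\log(2+n).\tag{B.1}$$
Indeed, the points $\pi'_h\ge(1-1/(n+2))\pi_h$ have uniform measure at least $(n+2)^{-C}$, and at each of them the likelihood is at least $1/e$ times its value at $\pi_h$.

**Proof of Lemma 4.1:** Let $\pi$ represent $q_{-i}$, and assume $H\ge2$. The loss from $s_i$ at parameter $\pi'$ is $\max_{s_i'}u_i(s_i',\pi')-u_i(s_i,\pi')$. Let $\xi(y)$ be the posterior expected loss from $r_i(y)$, and let $Q$ be the agent's subjective law.

An optimal rule minimizes expected discounted loss after every history. One available policy tries each strategy $m=\lceil H^{2/3}\rceil$ times and then keeps the one with the best sample mean. Its expected discounted loss is at most $\#S_i\,(m+H/\sqrt m)\le CH^{2/3}$.

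Divide the lifetime into at most $3T/H$ blocks of length at most $H$. Since $\delta^H\ge1/4$, Lemma B.1 applies to each block with $b=CH^{2/3}$. By the chain rule and (B.1), the entropies $\mathcal D$ of the blocks sum to at most $C\log(2+T)$. Since $H\le T$,
$$\frac1TE_\pi\sum_{n<T}\xi(y_n)\le CH^{-1/3}\log(2+H).$$
On the event of Lemma B.2, the loss from $r_i(y_n)$ at the true $\pi$ is at most $C\eta+\xi(y_n)/\gamma$. Thus, for every $\eta>0$,
$$G_i(J_i(q))\le C\eta+CH^{-1/3}\log(2+H)/\gamma.$$
Let $H\to\infty$ and then $\eta\to0$. ∎

**Proof of Lemma 6.2:** Let $\pi$ represent $q_{-i}$. Write $p=P(x|\pi)$, $M=Tp$, and $\ell(a,\pi')=\max_{a'}v_{a'}(\pi')-v_a(\pi')$. Call a source *above* $x$ if it lies on the path to $x$, and *below* $x$ if it follows $x$. Since $T\ge M$, we have $\delta^T\ge c$ for large $M$.

(a) *Step 1: The problem at $x$ can be separated.* The agent's loss in a match is the sum over his nodes of terms like $P(x|\pi')\ell(s_i(x),\pi')$. By independence, the posterior expectation of the term for $x$ depends only on $s_i(x)$ and the posteriors above and below $x$. The law of the change in those posteriors depends on the same data.

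Let $W_x(y)$ be the least expected discounted loss in the decision problem with just these states and losses. By induction on the number of remaining matches, the least total loss is $\sum_xW_x(y)$, and an optimal rule uses at $x$ only actions that solve the Bellman equation for $W_x$.

Let $Q$ be the law under which the parameters above and below $x$ are drawn from the prior, and all others are fixed at their true values. Let $\bar p(y)$ be the posterior mean of $P(x|\pi')$, and put
$$\xi(y)=\bar p(y)\,E[\ell(r_i(y),\pi')\,|\,y].$$
Under $Q$, the posteriors above and below $x$ have their subjective transition law. So the expected discounted sum of $\xi$ from $y$ onward equals $W_x(y)$.

The agent could try each action on $m$ visits and then keep the best, which gives $W_x(y)\le C(m+T\bar p(y)/\sqrt m)$. Optimizing $m$ and using $\delta^T\ge c$,
$$E_Q\Big[\sum_{n'=n}^{T-1}\xi(y_{n'})\,\Big|\,y_n\Big]\le C(1+T\bar p(y_n))^{2/3}.\tag{B.2}$$

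*Step 2: The agent learns the order of magnitude of $p$.* Fix $\eta\in(0,1)$ and put $n_0=\lceil\eta T\rceil$. For each node $x'$ on the path to $x$, including $x$, the number of visits in $n$ matches is binomial with success probability $P(x'|\pi)\ge p$. By Kolmogorov's inequality, outside an event of probability $C/(\eta^2M)$, all these counts lie between $1/2$ and $3/2$ times their means for all $n_0\le n\le T$.

Up to constant factors, $\bar p$ is the product, over the sources $h$ above $x$, of the Laplace estimates
$$\hat\pi_h(a)=\frac{n(h,a)+1}{n(h)+\#A(h)}$$
of the actions leading to $x$. Here $n(\cdot)$ denotes a count and $A(h)$ is the set of actions at $h$. So for large $M$, with probability at least $1-\eta$,
$$c_1p\le\bar p(y_n)\le C_1p\qquad\text{for all }n\ge n_0,\tag{B.3}$$
where $c_1$ and $C_1$ do not depend on $\eta$.

*Step 3: The relative entropy is small.* Up to an additive constant, the entropy $\mathcal D$ for the matches from $n_0$ to $T$ is the sum of $E_\pi[\Lambda_h(y_T)-\Lambda_h(y_{n_0})]$ over the sources above and below $x$.

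A source below $x$ is observed at most $M$ times in expectation. Also $E_\pi\Lambda_h(y_{n_0})\ge0$, because it is a relative entropy. By (B.1) and Jensen's inequality, such a source contributes at most $C\log(2+M)$.

A source above $x$ contributes $P(h|\pi)\,E_\pi\mathrm{KL}(\pi_h\|\hat\pi_h)$ in match $n+1$. We use twice the fact that a binomial variable $Z$ with parameters $(n,p')$ has $E[1/(Z+1)]\le1/((n+1)p')$. First, given $n(h)$, it shows that
$$\mathrm{KL}(\pi_h\|\hat\pi_h)\le\sum_a\pi_h(a)^2/\hat\pi_h(a)-1$$
has expectation at most $\#A(h)/(n(h)+1)$. Second, averaging over $n(h)$, it bounds the contribution by $\#A(h)/(n+1)$. Summing over $n\ge n_0$ and over sources, we obtain $\mathcal D\le C\log((2+M)/\eta)$.

*Step 4: Conclusion.* Let $\xi'=\xi\cdot1\{\bar p\le C_1p\}$. Starting from any history, apply (B.2) at the first time at which $\bar p\le C_1p$. This shows that $\xi'$ satisfies the hypothesis of Lemma B.1 with $b=CM^{2/3}$.

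On the events of (B.3) and Lemma B.2, for $n\ge n_0$,
$$\ell(r_i(y_n),\pi)\le C\eta+\xi'(y_n)/(c_1p\gamma).$$
Losses are at most 1 elsewhere. So for large $M$,
$$\frac1T\sum_{n<T}E_\pi\,\ell(r_i(y_n),\pi)\le C\eta+\frac{C\log((2+M)/\eta)}{\gamma M^{1/3}}.$$
The left side is the quantity in (a). Choose $\eta$ small and then $M$ large.

(b) We use a change of measure in the manner of Lai and Robbins [1985]. Let $d$ be the number of nodes and $\eta=\min\{1,\Delta/2d\}$. Obtain $\pi'$ from $\pi$ by giving, at each source after action $a$, weight $\eta$ to $\pi$ and weight $1-\eta$ to a pure continuation that attains $V_a$. Under $\pi'$, the node $x$ still has probability $p$, and $a$ is best by at least $\Delta/2$.

Let $X$ count the visits to $x$ at which the agent plays $a$, and $X'$ the other visits. Suppose $E_\pi X=MR_i(q)(a)<L$. By the inequalities of Markov and Chebyshev, the event $\{X\le2L,\ X+X'\ge M/2\}$ has $P_\pi$-probability at least $1/4$ when $M\ge16$. On this event, the likelihood under $\pi'$ is at least $\eta^{2Ld}$ times that under $\pi$. Hence
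$$E_{\pi'}X'\ge\tfrac14\eta^{2Ld}(M/2-2L).$$
But part (a), applied to $\pi'$, shows that $E_{\pi'}X'/M\to0$ uniformly as $M\to\infty$. For large $M$ this is a contradiction. ∎

## APPENDIX C

**Proof of Theorem 7.1:** Nature chooses one of two branches with equal probability.

- In the first, the players simultaneously announce messages, which are complex cube roots of unity. Payoffs are constant.
- In the second, player 1 chooses Out, which pays him $1/2$, or In. After In, player 2 chooses Good or Bad, which pay player 1 one and zero.

Player 2's payoff is constant throughout. So every rule is optimal for player 2, and player 1 may choose his messages in any way.

*Step 1: Player 1's entry rule.* Let $W_n$ be the value of the entry problem with $n$ matches left, net of the payoff from always playing Out. Let $U_n$ be the value if the agent plans In now. At a given posterior, both are nondecreasing in $n$, and $W_n=\max\{U_n,\delta W_{n-1}\}$ with $W_0=0$. By induction, $W_n=\max\{U_n,0\}$.

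So it is optimal to plan In exactly when $U_n>0$. Playing Out leaves the posterior about Good unchanged. An agent who once plans Out under this rule therefore does so for life.

*Step 2: Messages that rotate.* Suppose the classes with $\lambda_k\ge\lambda_*$ have share at least $\kappa_0$. Let
$$\Pi=2\lceil T^{3/4}/\lambda_*\rceil,\qquad\omega=2\pi/\Pi.$$
We construct rules under which, for large $T$, the mean message in each population can be $re^{\mathrm i\omega t}$, where $r>0$ depends only on $\kappa_0$. Note that each complex $z$ with $|z|\le1/2$ is the mean of a unique lottery over messages, which gives message $m$ probability $(1+2\,\mathrm{Re}(z\bar m))/3$.

Let $\Gamma=16/\kappa_0$. Choose an integer $\nu$ so that $\Phi(z)=\Gamma z(1-z\bar z)^\nu$ has modulus at most $1/4$ on the unit disc. For $l=1,\dots,n_0$, let $a_l=(2/n_0)(1-l/(n_0+1))$. These weights sum to one. Positivity of the Fejér kernel and the minimum principle give
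$$\mathrm{Re}\sum_la_lz^l\ge-1/n_0\qquad\text{for }|z|\le1.\tag{C.1}$$

Define $F(z_1,\dots,z_{n_0})$ by expanding $\Phi(\sum_la_lz_l)$ and deleting every monomial in which an index is repeated. When all $|z_l|\le1$, the deleted terms total $O(1/n_0)$. So we can fix $n_0\ge8/\kappa_0$ with $|F|\le1/2$ there. Then fix $r\in(0,1/2]$ with $(1+r^2/4)^\nu-1\le\kappa_0/8$.

Let $z_l$ be the opponent's message in the agent's $l$th most recent match, or 0 if that match took the second branch. An agent with at least $n_0$ matches sends a message with mean $\chi F(z_1,\dots,z_{n_0})$, where the complex number $\chi$, with $|\chi|\le1$, is chosen below. Other agents use mean 0.

Let activity run over all integer dates, with an agent's number of past matches uniform and independent of the activity dates. Suppose that opponents' messages have mean $re^{\mathrm i\omega t}$ at every date. Given the dates $t-\tau_l$ of an agent's past matches, the $z_l$ are independent with means $(r/2)e^{\mathrm i\omega(t-\tau_l)}$.

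Each monomial of $F$ has distinct indices, and has one more unconjugated factor than conjugated ones. So the mean message of class $k$ is $\chi(1-n_0/T)g_ke^{\mathrm i\omega t}$, where $g_k$ does not depend on $t$. Separating the linear terms of $F$ from the rest,
$$\Big|g_k-\frac{\Gamma r}2\sum_la_l\hat w_k(\omega)^l\Big|\le\frac{\Gamma r}2\cdot\frac{\kappa_0}8.$$
If $\lambda_k\ge\lambda_*$ and $T$ is large, then $|1-\hat w_k(\omega)^l|\le\omega n_0/\lambda_*\le1/2$. Using (C.1) for the other classes,
$$\mathrm{Re}\sum_k\mu_kg_k\ge\frac{\Gamma r}2\Big(\frac{\kappa_0}2-\frac{\kappa_0}8-\frac{\kappa_0}8\Big)=2r.$$
For $T\ge2n_0$, the number $\chi=r/[(1-n_0/T)\sum_k\mu_kg_k]$ therefore has modulus at most one. With this choice, the messages reproduce the supposed means.

Let a player 2 who plans message $m$ plan Good with probability $1/2+(\mathrm{Re}\,m+h)/4$, where $h\in[0,r]$ is a constant. The resulting distributions of histories satisfy (3.1) and have period $\Pi$. In the second branch, the advantage of In over Out at date $t$ is
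$$A(t)=(r\cos\omega t+h)/4.$$
Write $O_k(t)$ for the fraction of class $k$ in population 1 that plans Out.

*Step 3: Proof of (a).* Choose $\lambda_*$ so that the rates in $[\lambda_*,2\lambda_*]$ have share at least $\kappa_0$. Let $\psi=\kappa_0/10$ and $h=r\cos\psi$. Then $A(t)\ge-r\psi^2/8$ at all dates. There is also a $\Delta>0$, depending only on $\kappa_0$, such that $A(t)\le-\Delta$ whenever the phase $\omega t$ is within $\psi/2$ of $\pi$. Call these dates bad.

Draw an agent at any date from a class with $\lambda_k\in[\lambda_*,2\lambda_*]$. For each fixed integer $j\ne0$, the quantity $|1-\hat w_k(j\omega)|$ is of order $T^{-3/4}$. Hence
$$\frac1T\sum_{n<T}\hat w_k(j\omega)^n\to0.$$
By Weyl's criterion, the phase of his first match is asymptotically uniform. His first $\lceil\sqrt T\rceil$ matches span a phase interval whose expected length is $O(T^{-1/4})$. So with probability $\psi/2\pi-o(1)$ he has played that many matches, all at bad dates. These estimates are uniform in the date, the class and the activity distribution.

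Suppose this happens, and draw in advance what he would see by planning In in those matches. With probability $1-o(1)$, there would be at least $\sqrt T/3$ observations, with a frequency of Good below $1/2-\Delta/2$. The posterior probability that In is better would then be exponentially small in $\sqrt T$ (Diaconis and Freedman [1990]). The value of planning In once more would be at most $-\Delta/6+Te^{-c\sqrt T}<0$, for some $c>0$ depending only on $\Delta$. So he has switched to Out by then, if not earlier.

For large $T$, then, $O_k(t)\ge\psi/7$ in these classes at all dates. The average of $A^+$ is at least $h/4$. Replacing Out by In therefore gains, on average over a period,
$$\frac1{2\Pi}\sum_{t=0}^{\Pi-1}\sum_k\mu_kO_k(t)A(t)\ \ge\ \frac12\Big(\frac{\kappa_0\psi}7\cdot\frac{r\cos\psi}4-\frac{r\psi^2}8\Big).$$
This is a positive number that depends only on $\kappa_0$.

*Step 4: Proof of (b).* Let $\lambda_*$ be a median rate under $\mu$, and apply Step 2 with $\kappa_0=1/2$ and $h=0$. By Step 1, $O_k$ falls only through retirement, and so by at most $\lambda_k/T$ per date. Being periodic, it varies by at most $\Pi\lambda_k/T$. This tends to zero uniformly over the classes with $\lambda_k\le\lambda_*$, which have share at least $1/2$. Now
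$$G_1(\sigma(t))=\tfrac12\sum_k\mu_k\big[O_k(t)A(t)^++(1-O_k(t))A(t)^-\big],$$
and the averages of $A^+$ and $A^-$ both tend to $r/4\pi$. So the average of $G_1(\sigma(t))$ is at least $r/16\pi-o(1)$. ∎
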